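\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{property}{Property}

\newcommand{\eps}{\varepsilon}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\awake}{\mathit{awake}}
\newcommand{\lst}{\mathit{list}}

\title{Subcubic Acyclicity Reasoning for\\ Bayesian Network Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint solvers for Bayesian network structure learning choose one of at most $d$ parent sets for each of $n$ vertices, subject to an acyclicity constraint. Trösser, de Givry and Katsirelos showed that generalised arc consistency on this constraint can be enforced in $O(n^3d)$. We give a deterministic propagator that takes time $O(n^{(3+\omega)/2+\eps}d)$ for every $\eps>0$, where $\omega$ is the exponent of matrix multiplication. With current bounds this is $O(n^{2.625+\eps}d)$, and the exponent of $n$ approaches $2.5$ when $d$ is a large power of $n$. A second propagator uses no matrix multiplication and takes time $O(n^2d)$ when a set of vertices fits in a constant number of machine words. We also reduce the cost of minimising a cluster cut from $O(n^3d)$ to nearly linear in the size of the input.
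\end{abstract}

\section{Introduction}

Score-based Bayesian Network Structure Learning (BNSL) asks for a directed acyclic graph of best score, where each vertex takes its parent set from a list of scored candidates. The choices for different vertices interact only through acyclicity, so exact solvers depend on reasoning well about this one constraint. GOBNILP~\cite{gobnilp} does so with cluster cuts in a linear relaxation. CPBayes~\cite{cpbayes} does so with a global constraint.

Let $n$ be the number of vertices and $d$ the largest number of candidates of a vertex. Van Beek and Hoffmann~\cite{cpbayes} enforce generalised arc consistency (GAC) on the acyclicity constraint in $O(n^3d^2)$. Trösser, de Givry and Katsirelos~\cite[Theorem~4]{elsa} lowered this to $O(n^3d)$ in their solver ELSA. That solver also generates cluster cuts, and spends $O(n^3d)$ on minimising each. The same authors later stored the domains in decision trees, which improves performance in practice~\cite{trees}. To our knowledge, neither worst-case bound has been improved.

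The bounds of \cite{elsa} charge constant time for a subset test, which is accurate when a set of vertices fits in a constant number of words. Without that assumption, the counters of Dowling and Gallier~\cite{dg} give the same bounds. We improve on them in both settings.

Our main result is a deterministic GAC propagator that runs in time $O(n^{(3+\omega)/2+\eps}d)$, hence $O(n^{21/8+\eps}d)$, with words of logarithmic size. It runs $n$ greedy searches together, and in each search it ignores a parent set until one watched member of that set is reached. Section~\ref{sec:watch} shows how to choose the watches so that few are reached, whatever the searches do next. Section~\ref{sec:gac} gives the propagator. It also gives a second one that takes $O(n^2d)$ time when sets fit in a constant number of words, and shows that any polynomial saving on $n^3$ with short words implies a subcubic algorithm for Boolean matrix multiplication. Section~\ref{sec:min} minimises a cluster in nearly linear time, which is at most $O(n^2d)$. These are worst-case results, and we report no experiments.

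\section{Preliminaries}\label{sec:prel}

\subsubsection*{The Acyclicity Constraint}

Let $V=\{1,\ldots,n\}$. Each $v\in V$ has a nonempty domain $D(v)$ of at most $d$ subsets of $V\setminus\{v\}$. An assignment picks a parent set from each domain, and satisfies the constraint if the resulting directed graph is acyclic. A value is \emph{supported} if some satisfying assignment uses it. To enforce GAC is to remove exactly the unsupported values, or to fail if there is no satisfying assignment.

We number the values of all domains from $1$ to $m$. Value $j$ is the parent set $S_j$ of the vertex $h_j$, its \emph{head}. Written as lists, the domains have size $L=\sum_j(1+|S_j|)$. Note that $n\le m\le nd$ and $L\le nm$.

Satisfiability is decided greedily. Starting from $P=\emptyset$, we \emph{place} $h_j$ in $P$ whenever $S_j\subseteq P$. The constraint is satisfiable if and only if every vertex is eventually placed. This is forward chaining on the Horn clauses $S_j\to h_j$, and takes time $O(L)$ with one counter per value~\cite{dg}.

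The \emph{probe} of $v$ is the same process, except that $v$ is never placed. We write $P_v$ for its current set and $P_v^*$ for the set at which it stops. The next property underlies the propagator of \cite{elsa}. We include a proof for completeness.

\begin{property}\label{prop:probe}
If the constraint is satisfiable, then $S\in D(v)$ is supported if and only if $S\subseteq P_v^*$.
\end{property}

\begin{proof}
$(\Rightarrow)$ Take a topological order of a satisfying assignment that gives $S$ to $v$. By induction along this order, all vertices before $v$ belong to $P_v^*$, and they include $S$.

$(\Leftarrow)$ List $P_v^*$ in the order of placement, with the values that caused the placements. Append $v$ with the value $S$. Then fix any satisfying assignment and append the remaining vertices in its topological order, with its values. Every vertex now comes after its parents.
\end{proof}

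The \emph{residual} of value $j$ in the probe of $v$ is $S_j\setminus P_v$. Each probe keeps a queue $Q_v$ of vertices waiting to be placed. When the residual of $j$ becomes empty we \emph{fire} $j$: we add $h_j$ to $Q_v$, unless $h_j=v$ or it was added before. Firing costs $O(nm)$ over all probes, as does the final pruning. The whole difficulty is to notice when a residual becomes empty.

Counters do this in total time $O(nL)$. That is $O(n^2d)$ if parent sets have bounded size, but $\Theta(n^3d)$ in the worst case. We make no assumption on their size.

\subsubsection*{Model of Computation}

We use a RAM with words of $w=\Omega(\log(nm))$ bits. Arithmetic, bitwise operations and finding the lowest set bit of a word take constant time. In time $O(nm)$ we build a table that answers ``is $u\in S_j$?'' in constant time, so for GAC it does not matter whether parent sets are given as lists or as bit vectors.

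\subsubsection*{Matrix Multiplication}

For fixed $\kappa\ge1$, let $\omega_\kappa$ be the exponent, in characteristic zero, of a matrix product with dimensions $n$, $n$ and $\lceil n^\kappa\rceil$. It does not depend on the order of the dimensions, it satisfies $1+\kappa\le\omega_\kappa\le2+\kappa$, and $\omega_1=\omega$. For nonnegative integer entries of $O(\log n)$ bits, such a product takes time $O(n^{\omega_\kappa+\eps})$ for every $\eps>0$: one applies a fixed rational formula recursively, modulo a large enough power of a prime that divides none of its denominators.

Two recent preprints prove $\omega\le9/4$~\cite{openai} and, more generally,
\begin{equation}\label{eq:rect}
\omega_\kappa\le 1+\kappa+\frac1{4\kappa}
\end{equation}
\cite[Corollary~1.2]{rect}. We use them only to obtain numerical exponents. The earlier bound $\omega<2.371339$~\cite{adw} already gives $O(n^{2.686}d)$ in our main theorem.

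\section{Balanced Watch Selection}\label{sec:watch}

A residual cannot become empty before any given one of its vertices is placed. We may therefore choose one vertex in it, the \emph{watch}, and leave the value asleep until that vertex is placed. Waking a value will be costly, so the choice matters.

\begin{example}
Suppose that many values have the same residual $R$ in some probe. If they all watch the same vertex and it is placed next, they all wake, although each residual has lost only a fraction $1/|R|$ of its vertices. If the watches are spread evenly over $R$, any placement wakes only about a fraction $1/|R|$ of the values.
\end{example}

We want such a spread for arbitrary residuals in all probes at once, and we have no time to list the residuals. Fix $\kappa\ge1$ and let $g=\lceil n^\kappa\rceil$. In this section we are given a batch of sets $S_1,\ldots,S_g\subseteq V$, and a set $P_v\subseteq V$ for each $v\in V$. Define
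\[
R_{vj}=S_j\setminus P_v,
\qquad
F_v(u)=\sum_{j\,:\,u\in R_{vj}}\frac1{|R_{vj}|}.
\]
If watches were uniformly random, $F_v(u)$ would be the expected number of values that watch $u$ in probe $v$. We come close to this deterministically.

We work in rounds. A round is given a power of two $c$ and a nonempty set $\Pi$ of pairs $(v,j)$ that have no watch yet and satisfy $c\le|R_{vj}|<2c$. It starts from the set of all incidences, $X_0=\{(j,u)\mid u\in S_j\}$, and discards most of them. For $X\subseteq X_0$, the remaining candidates for watches are the triples
\[
T(X)=\{(v,j,u)\mid (v,j)\in\Pi,\ (j,u)\in X,\ u\notin P_v\}.
\]
Let $a_{vj}(X)$ be the number of these triples with given $v$ and $j$, and $b_{vu}(X)$ the number with given $v$ and $u$. The \emph{capacity} $\lambda_{vu}$ is the least power of two that is at least $\max(1,b_{vu}(X_0)/c)$. It stays fixed during the round. The \emph{conflict} of $(v,j,u)\in T(X)$ is
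\[
\bigl(a_{vj}(X)-1\bigr)+\frac{b_{vu}(X)-1}{\lambda_{vu}}.
\]
It is nonnegative, and it is less than $1$ exactly when $a_{vj}(X)=1$ and $b_{vu}(X)\le\lambda_{vu}$. Let $\Phi(X)$ be the sum of all conflicts and $\rho(X)=\Phi(X)/|T(X)|$ their average.

We reduce $\rho$ by hashing. Let $\eta>0$ be a small constant, $q=\Theta(n^\eta)$ a prime, and $k$ a constant with $q^k\ge gn$. Using base-$q$ digits as coefficients, give each incidence $e$ its own polynomial $f_e$ of degree less than $k$ over $\mathbb F_q$. For $x,y\in\mathbb F_q$, let $X_{x,y}=\{e\in X\mid f_e(x)=y\}$. We call $X_{x,y}$ a \emph{thinning} of $X$ if
\begin{equation}\label{eq:thin}
|T(X_{x,y})|\ge\frac{|T(X)|}{2q}
\qquad\text{and}\qquad
\rho(X_{x,y})\le\frac{2k}{q}\,\rho(X).
\end{equation}
Algorithm~\ref{alg:watch} thins until the average conflict is small, and then turns the triples of small conflict into watches.

\begin{algorithm}[t]
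\DontPrintSemicolon
\For{$c=1,2,4,\ldots$ up to $n$}{
  $\Pi\gets\{(v,j)\mid c\le|R_{vj}|<2c\}$\;
  \While{$\Pi\ne\emptyset$}{
    $X\gets X_0$ and compute the capacities $\lambda_{vu}$\;
    \While{$\rho(X)>1/2$}{
      Try all $x,y\in\mathbb F_q$ and replace $X$ by a thinning $X_{x,y}$\;
    }
    $G\gets$ the triples of $T(X)$ with conflict less than $1$\;
    \ForEach{$(v,j,u)\in G$}{
      Make $u$ the watch of $(v,j)$ and remove $(v,j)$ from $\Pi$\;
    }
  }
}
\caption{Balanced watches for one batch}
\label{alg:watch}
\end{algorithm}

\begin{theorem}\label{thm:watch}
Fix $\kappa\ge1$ and $\eps>0$, and let $\eta=\eps/5$. In time $O(n^{\omega_\kappa+\eps})$, Algorithm~\ref{alg:watch} chooses a watch in every nonempty $R_{vj}$, so that for all $v,u\in V$,
\[
|\{j\mid u\text{ is the watch of }(v,j)\}|=O\bigl(n^{\eps}(1+F_v(u))\bigr).
\]
\end{theorem}

\begin{proof}
Since $k$ is a constant, we may take $q\ge4k$.

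\emph{A thinning exists.} The quantity $\Phi(X)$ is a weighted count of ordered pairs of distinct triples of $T(X)$. Two triples with the same $v$ and $j$ have weight $1$, two with the same $v$ and $u$ have weight $1/\lambda_{vu}$, and all other pairs have weight $0$. A pair of positive weight uses two different incidences $e$ and $e'$. It contributes to $\sum_y\Phi(X_{x,y})$ only if $f_e(x)=f_{e'}(x)$, which holds for fewer than $k$ choices of $x$. Hence for some $x$,
\[
\sum_y\Phi(X_{x,y})\le\frac kq\,\Phi(X).
\]
For this $x$, the $q$ sets $T(X_{x,y})$ partition $T(X)$. Those of size at least $|T(X)|/(2q)$ together hold at least half of the triples. One of them therefore has average conflict at most $(2k/q)\rho(X)$, which gives~\eqref{eq:thin}.

\emph{Progress in a round.} We have $a_{vj}(X_0)<2c$ and $b_{vu}(X_0)/\lambda_{vu}\le c$, so $\rho(X_0)\le3c$. Also $|T(X_0)|\ge c|\Pi|$. Suppose that the round thins $\ell$ times. If $\ell\ge1$, then $\rho$ exceeded $1/2$ before the last thinning, so
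\[
\Bigl(\frac q{2k}\Bigr)^{\ell-1}<6c\le6n.
\]
It follows that $\ell=O(1)$ and $q^\ell\le6cq(2k)^\ell$, and both also hold when $\ell=0$. The final set $X$ thus satisfies
\[
|T(X)|\ge\frac{c|\Pi|}{(2q)^\ell}\ge\frac{|\Pi|}{6q(4k)^\ell}=\Omega(|\Pi|/q).
\]
As $\rho(X)\le1/2$, at least half of these triples are in $G$. Triples of $G$ have $a_{vj}(X)=1$, so they belong to different pairs $(v,j)$. A round therefore removes a fraction $\Omega(1/q)$ of $\Pi$. Initially $|\Pi|\le gn$, so there are $O(q\log n)$ rounds for each $c$, and $O(q\log^2n)$ in all.

\emph{Balance.} Triples of $G$ have $b_{vu}(X)\le\lambda_{vu}$, so a round puts at most $\lambda_{vu}$ watches on $u$ in probe $v$. Each $j$ counted by $b_{vu}(X_0)$ contributes more than $1/(2c)$ to $F_v(u)$. Hence $b_{vu}(X_0)/c\le2F_v(u)$ and $\lambda_{vu}\le1+4F_v(u)$. Multiplying by the number of rounds gives the stated bound.

\emph{Complexity.} Regard $X$ as a $g\times n$ matrix and $\Pi$ as an $n\times g$ matrix, both with entries in $\{0,1\}$. Let $M_{vu}$ be $1$ if $u\notin P_v$ and $0$ otherwise. The sizes $|R_{vj}|$ are the entries of $MX_0^{T}$. With $\circ$ for the entrywise product,
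\[
a(X)=\Pi\circ(MX^{T}),\qquad b(X)=M\circ(\Pi X).
\]
From these we obtain, without listing any triples,
\[
|T(X)|=\sum_{v,j}a_{vj},\qquad
\Phi(X)=\sum_{v,j}a_{vj}(a_{vj}-1)+\sum_{v,u}\frac{b_{vu}(b_{vu}-1)}{\lambda_{vu}}.
\]
The capacities are powers of two not exceeding $2g$, so all comparisons can be made exactly with integers of $O(\log n)$ bits. To list $G$, multiply column $u$ of $M$ by the integer $u$ and form the product with $X^{T}$ again. Wherever $a_{vj}=1$, entry $(v,j)$ of the result is the unique candidate $u$, and it remains to test $b_{vu}\le\lambda_{vu}$.

A round thus uses $O(q^2)$ products, each with $O(gn)$ further work. The total is $O(q^3\log^2n\cdot n^{\omega_\kappa+\eta})=O(n^{\omega_\kappa+\eps})$.
\end{proof}

\paragraph{Related Work.} Watches come from SAT solving~\cite{chaff}. In matrix terms, a watch is a witness of a Boolean product. Isolating a witness by sampling and reading it from a weighted product is a known technique~\cite{seidel}, which Alon and Naor~\cite{alonnaor} derandomised by repeated sieving. Algorithm~\ref{alg:watch} follows that plan. The addition is the second term of the conflict, which limits how often the same witness is used within a probe.

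\section{Faster GAC for the Acyclicity Constraint}\label{sec:gac}

Algorithm~\ref{alg:gac} runs all probes together, in phases. At the start of a phase, it computes the size of every residual and chooses new watches. Each probe then places up to $t$ vertices and records them in a list $\Delta$. When the watch of a value is placed, we bring its counter up to date by scanning $\Delta$, and keep it exact for the rest of the phase.

A woken value costs $O(t)$, while a sleeping one costs nothing within the phase. Balance lets us charge the wakings to the relative decrease of the residuals, and the relative decreases of one residual add up to only $O(\log n)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\lIf{the constraint is unsatisfiable}{\Return Failure}
Split the values into $\lceil m/g\rceil$ batches of size at most $g$\;
\ForEach{$v\in V$}{
  $P_v\gets\emptyset$, $Q_v\gets\emptyset$, and fire in probe $v$ all $j$ with $S_j=\emptyset$\;
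}
\For{$\mathit{phase}=1,\ldots,\lceil n/t\rceil$}{
  \ForEach{batch}{
    Compute all $\cnt_{vj}=|S_j\setminus P_v|$ by one matrix product\;
    Choose watches with Algorithm~\ref{alg:watch}\;
  }
  Build the lists $W_v(u)=\{j\mid u\text{ is the watch of }(v,j)\}$\;
  \ForEach{$v\in V$}{
    $\Delta\gets\emptyset$, $\awake\gets\emptyset$\;
    \While{$|\Delta|<t$ and $Q_v\ne\emptyset$}{
      Remove a vertex $u$ from $Q_v$ and add it to $P_v$ and to $\Delta$\;
      \ForEach{$j\in\awake$ with $u\in S_j$}{
        $\cnt_{vj}\gets\cnt_{vj}-1$\;
      }
      \ForEach{$j\in W_v(u)$}{
        $\cnt_{vj}\gets\cnt_{vj}-|S_j\cap\Delta|$ and add $j$ to $\awake$\;
      }
      Fire every $j\in\awake$ whose counter has just reached $0$\;
    }
  }
}
Prune every value $j$ with $S_j\nsubseteq P_{h_j}$\;
\Return Success\;
\caption{GAC by simultaneous probes}
\label{alg:gac}
\end{algorithm}

\begin{theorem}\label{thm:gac}
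Fix $\kappa\ge1$ and $\eps>0$, and let $\mu=\omega_\kappa-1-\kappa$. If $m\ge n^\kappa$, then Algorithm~\ref{alg:gac} with $g=\lceil n^\kappa\rceil$ and $t=\lceil n^{(1+\mu)/2}\rceil$ enforces GAC on the acyclicity constraint in deterministic time $O(n^{(3+\mu)/2+\eps}m)$. In particular, GAC can be enforced
\begin{enumerate}
\item on every instance in time $O(n^{(3+\omega)/2+\eps}d)$, which is $O(n^{21/8+\eps}d)$;
\item in time $O(n^{5/2+1/(8\kappa)+\eps}d)$ whenever $d\ge n^{\kappa-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Correctness.} Consider a probe $v$ and a value $j$ whose residual is nonempty at the start of a phase. While $j$ is asleep, its watch has not been placed, so its residual is still nonempty. Once it is awake, $\cnt_{vj}=|S_j\setminus P_v|$ holds after every placement of the phase. Values with $S_j=\emptyset$ are fired at the outset. So every value is fired exactly when its residual becomes empty.

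A probe places at most $n-1$ vertices, so in one of the $\lceil n/t\rceil$ phases it places fewer than $t$. Its queue is then empty, and $P_v=P_v^*$ from there on. By Property~\ref{prop:probe}, exactly the unsupported values are pruned.

\emph{Number of wakings.} Fix a probe $v$. In a given phase, let $r_j$ and $r'_j$ be the sizes of the residual of $j$ at its start and at its end. Apply Theorem~\ref{thm:watch} with $\eps/2$ to each batch, padding the last with empty sets, and sum over the batches. The number of values woken in the phase is
\[
\sum_{u\in\Delta}|W_v(u)|
=O(n^{\eps/2})\Bigl(|\Delta|\,\lceil m/g\rceil+\sum_{j\,:\,r_j>0}\frac{r_j-r'_j}{r_j}\Bigr),
\]
because $\Delta$ contains exactly $r_j-r'_j$ vertices of the initial residual of $j$. Theorem~\ref{thm:watch} holds for every $u$, so this is valid even if $\Delta$ depends on the choice of watches.

Now sum over the phases. The lists $\Delta$ are disjoint, so the first terms add up to at most $n\lceil m/g\rceil\le m+n\le2m$. For the second terms,
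\[
\frac{r_j-r'_j}{r_j}\le\sum_{i=r'_j+1}^{r_j}\frac1i.
\]
For fixed $j$, the ranges of $i$ in different phases are disjoint, so $j$ contributes at most $1+\ln n$ in total. Each probe therefore has $O(n^{\eps/2}m\log n)$ wakings.

\emph{Complexity.} A waking costs $O(t)$ for the scan of $\Delta$, and $O(1)$ for each of the at most $t$ later placements of the phase. There are $O(m/n^\kappa)$ batches, so the work at the start of a phase is $O(n^{1+\mu+\eps/2}m)$, including the $O(nm)$ spent on the lists $W_v(u)$. Since $\mu\le1$ we have $t\le n$, and there are $O(n/t)$ phases. All other work is $O(nm)$. The total is
\[
O\Bigl(n^{1+\eps/2}\,m\,\Bigl(\frac{n^{1+\mu}}t+t\log n\Bigr)\Bigr)
=O(n^{(3+\mu)/2+\eps}m).
\]

For the first special case, take $\kappa=1$, so that $\mu=\omega-2$, and use $n\le m\le nd$. For the second, repeat values until $m=nd\ge n^\kappa$. This is harmless, as we never used that values are distinct. Then $\mu\le1/(4\kappa)$ by~\eqref{eq:rect}.
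\end{proof}

\paragraph{Related Work.} The relation $u\notin P_v^*$ says that $v$ is a landmark of $u$ in an AND/OR graph, a notion studied in planning~\cite{landmarks}. Balancing $n/t$ matrix products against scans of length $t$ is familiar from the dominance product~\cite{matousek} and the min--max product~\cite{duanpettie}, where it gives the same exponent $(3+\omega)/2$. The latter bound was recently improved by a small constant in the exponent~\cite{minmax}. Those algorithms begin by sorting their input. Here the order of a probe is not known in advance, since each placement may depend on a value fired by the previous one.

\subsection{Propagation with Long Words}

When $n=O(w)$, we can save a full factor of $n$ without matrix multiplication. We split the values into groups of at most $w$, and give each value one bit position in its group. A vector of $b$-bit numbers, one for each value of the group, is stored in $b$ words, the $i$-th of which holds all the $i$-th bits. In this standard bit-sliced form, entrywise addition, subtraction and minimum take $O(b)$ word operations.

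Exact counters would cost $O(\log n)$ operations per group and placement. We avoid this factor by observing that a counter above $2^\ell$ cannot reach zero within $2^\ell$ placements.

\begin{theorem}\label{thm:words}
GAC on the acyclicity constraint can be enforced in deterministic time $O(nm\lceil n/w\rceil)$ without matrix multiplication. If $n=O(w)$, this is $O(n^2d)$.
\end{theorem}

\begin{proof}
We run the probes one after another, and update every group after each placement. Fix a probe and a group, and let $r(s)$ be the vector of residual sizes after $s$ placements, where $s<n$. For $0\le\ell\le\lceil\log_2n\rceil$ and $s$ a multiple of $2^\ell$, define
\[
z_\ell(s)=\min(r(s),2^\ell),\qquad
\delta_\ell(s)=r(s-2^\ell)-r(s),
\]
the latter only for $s>0$. The entries of both lie between $0$ and $2^\ell$. At each level $\ell$ we keep the most recent $z_\ell$ and $\delta_\ell$. The vectors $z_\ell(0)$ are the same in all probes. If $u$ is the $s$-th vertex placed, then $\delta_0(s)$ is the word that marks the values containing $u$. We prepare these vectors and words for all groups in time $O(nm)$.

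At placement $s$, let $2^i$ be the largest power of two dividing $s$. We compute
\begin{align*}
\delta_{\ell+1}(s)&=\delta_\ell(s-2^\ell)+\delta_\ell(s) &&\text{for }\ell=0,\ldots,i-1,\\
z_i(s)&=\min\bigl(z_{i+1}(s-2^i)-\delta_i(s),\,2^i\bigr),\\
z_\ell(s)&=\min\bigl(z_{\ell+1}(s),\,2^\ell\bigr) &&\text{for }\ell=i-1,\ldots,0.
\end{align*}
Each vector on the right either has just been computed or was the most recent one of its level before this placement. The first and third equations follow from the definitions. The second is clear for an entry with $r(s-2^i)\le2^{i+1}$. For any other entry both sides equal $2^i$, because $\delta_i(s)\le2^i$.

Level $\ell$ costs $O(\ell+1)$ operations once in $2^\ell$ placements. As $\sum_\ell(\ell+1)2^{-\ell}=O(1)$, a group costs $O(n)$ per probe. The values to fire at placement $s$ are the bits set in $z_0(s-1)$ but not in $z_0(s)$, and we list them in constant time each. The total is $O(n^2\lceil m/w\rceil+nm)$, which is $O(nm\lceil n/w\rceil)$ since $m\ge n$.
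\end{proof}

\subsection{Reduction from Triangle Detection}

With short words, a link to matrix multiplication is unavoidable, even for domains of size two.

\begin{theorem}\label{thm:triangle}
Let $\gamma\ge2$. If GAC can be enforced in time $O(n^\gamma)$ for $d=2$, then a triangle in a graph with $N$ vertices can be detected in time $O(N^\gamma)$.
\end{theorem}

\begin{proof}
Remove isolated vertices and write $\sim$ for adjacency. For each vertex $i$ of the graph, create $s_i$, $y_i$ and $x_i$ with
\begin{gather*}
D(s_i)=\bigl\{\emptyset,\{x_j\mid j\sim i\}\bigr\},\\
D(y_i)=\bigl\{\{s_j\mid j\sim i\}\bigr\},\qquad
D(x_i)=\bigl\{\{y_j\mid j\sim i\}\bigr\}.
\end{gather*}
Giving $\emptyset$ to every $s_i$ satisfies the constraint. The probe of $s_i$ places all other $s_j$. It places $y_j$ if and only if $j\not\sim i$, and $x_j$ if and only if $i$ and $j$ have no common neighbour. By Property~\ref{prop:probe}, the nonempty value of $s_i$ is pruned if and only if $i$ lies in a triangle.
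\end{proof}

Triangle detection with an exponent below $3$ yields Boolean matrix multiplication with an exponent below $3$~\cite{vww}. So the same is true of any propagator that takes time $O(n^{3-\eps}f(d))$ with logarithmic words, whatever the function $f$.

\section{Cluster Minimisation}\label{sec:min}

Call a nonempty set $C\subseteq V$ a \emph{violated cluster} if every value of every vertex of $C$ intersects $C$. When the domains are restricted to values of zero reduced cost, these are the RC-clusters from which ELSA builds its lower bound. Each one is first shrunk to an inclusion-minimal violated cluster, with one satisfiability test per vertex~\cite[Section~3.1]{elsa}. We show that a single depth-first search is enough.

Given a violated cluster $C$, drop the values whose head is outside $C$, and replace every other $S_j$ by $S_j\cap C$, which is nonempty. Call $P\subseteq C$ \emph{closed} if $S_j\subseteq P$ implies $h_j\in P$. A nonempty $C'\subseteq C$ is a violated cluster exactly when $C\setminus C'$ is closed. We therefore look for a maximal closed proper subset of $C$.

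Algorithm~\ref{alg:min} divides $C$ into unvisited vertices, a closed set $P$, and a stack of disjoint \emph{blocks}. Each block has a list of waiting values. To \emph{push} an unvisited vertex $u$, we mark it visited and put the block $\{u\}$ on top of the stack. Then, for each $j$ such that $u$ was the last unvisited vertex of $S_j$, we add $j$ to the list of the lowest block that meets $S_j$. A value that has been taken out of its list is \emph{examined}.

\begin{algorithm}[t]
\DontPrintSemicolon
$P\gets\emptyset$, with an empty stack and all of $C$ unvisited\;
\While{true}{
  \lIf{the stack is empty}{push any unvisited vertex}
  $K\gets$ the top block\;
  \uIf{$\lst(K)\ne\emptyset$}{
    Take a value $j$ out of $\lst(K)$\;
    \uIf{$h_j$ is unvisited}{Push $h_j$\;}
    \ElseIf{$h_j\notin P$}{Merge the block of $h_j$ with all blocks above it, joining their lists\;}
  }
  \uElseIf{$P\cup K=C$}{\Return $K$\;}
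  \Else{Pop $K$ and set $P\gets P\cup K$\;}
}
\caption{Minimal violated cluster inside $C$}
\label{alg:min}
\end{algorithm}

\begin{example}
Let $C=\{1,2,3,4\}$, with $D(1)=D(4)=\{\{3\}\}$, $D(2)=\{\{1\},\{4\}\}$ and $D(3)=\{\{1,2\}\}$. Pushing $1$ leads to pushing $2$. The value of $3$ now waits at the lower block $\{1\}$, so $\{2\}$ has an empty list and moves to $P$. Next $3$ is pushed, and the value of $1$ merges $\{1\}$ with $\{3\}$. Finally $4$ is pushed and moves to $P$, and the algorithm returns $\{1,3\}$.
\end{example}

\begin{theorem}\label{thm:min}
Algorithm~\ref{alg:min} returns an inclusion-minimal violated cluster contained in $C$ in time $O(L+n\log n)$, which is $O(n^2d)$.
\end{theorem}

\begin{proof}
A value is waiting or examined exactly when all of its parents are visited. We maintain four invariants.
\begin{itemize}
\item[(a)] $P$ is closed and $P\ne C$.
\item[(b)] A closed set that contains $P$ and one vertex of a block contains that block and all blocks above it.
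\item[(c)] A waiting value $j$ is in the list of the lowest block that meets $S_j$.
\item[(d)] For an examined value $j$, either $h_j\in P$, or $h_j$ is in a block and $S_j$ meets that block or a lower one.
\end{itemize}
They hold initially, since no $S_j$ is empty. If the stack is empty, (a) provides an unvisited vertex, and pushing it preserves all four.

Suppose that $j$ is taken from the list of the top block $K$. By (c), $S_j$ meets $K$ and $S_j\subseteq P\cup K$. By (b), a closed set that contains $P$ and any vertex on the stack contains $K$, and hence $h_j$. If $h_j$ is on the stack, such a set also contains the block of $h_j$ and all blocks above it. So both the push and the merge preserve (b). Afterwards $h_j$ is in $P$ or in the top block, which gives (d) for $j$. Neither operation disturbs (a), (c), or (d) for other values.

Suppose instead that $\lst(K)$ is empty. We claim that $P\cup K$ is closed. Let $S_j\subseteq P\cup K$. If $S_j\subseteq P$, then $h_j\in P$ by (a). Otherwise $K$ is the only block that meets $S_j$. By (c), $j$ is not waiting, so it is examined, and (d) gives $h_j\in P\cup K$. This proves the claim, so a pop preserves (a). It preserves (b) because $P$ only grows, and (c) because $\lst(K)$ is empty. It preserves (d) because a head that stays on the stack keeps its block and all lower ones.

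When $K$ is returned, $C\setminus K=P$ is closed, so $K$ is a violated cluster. If $C'\subsetneq K$ were another, the closed set $C\setminus C'$ would contain $P$ and a vertex of $K$. By (b) it would contain all of $K$, which is impossible as $C'\ne\emptyset$.

Each iteration examines a value, pops a block or returns, so there are at most $m+n$ iterations. Each vertex points to a record of its block, which stores the size of the block and its height in the stack. Counters of unvisited parents tell us when a value enters a list, and one scan of $S_j$ finds the right list. This costs $O(L)$ in total. We merge blocks two at a time, joining their lists in constant time and redirecting the vertices of the smaller block. A vertex is redirected at most $\log_2n$ times and moved to $P$ at most once, which gives the bound.
\end{proof}

\paragraph{Related Work.} The stack of blocks is that of path-based algorithms for strong components~\cite{gabow}. Holding a value back until its parents fall in one block is the device by which Allamigeon~\cite{allamigeon} finds the terminal strong components of a directed hypergraph. Those components are minimal nonempty closed sets, such as $\{2\}$ in the example, whereas we need a maximal proper one. We obtain it by treating the vertices of finished components as placed and continuing the same search. The link between minimal sets of this kind and strong connectivity is also known in answer set programming~\cite{unfounded}.

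\section{Conclusion}

The factor $n^3$ is not inherent in either of the two $O(n^3d)$ acyclicity routines of ELSA. GAC can be enforced deterministically in time $O(n^{21/8+\eps}d)$ on any instance, and in time $O(n^2d)$ when sets of vertices fit in a constant number of words. A cluster can be minimised at nearly the cost of reading the domains.

The first of these results is asymptotic, and it gains over plain counters only when parent sets are large. The other two algorithms are elementary, and their effect inside a solver remains to be measured. We also leave open whether GAC can be enforced in time $O(n^{\omega+\eps}d)$.

\end{document}
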